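# Likelihood Breakdown and Exact Jump Recovery from Fourier Modes of a Stochastic Heat Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood methods identify a stochastic PDE by treating finitely many Fourier modes as a high-dimensional diffusion. We determine when these modes have a likelihood for $du=\theta(x)\Delta u\,dt+(-\Delta)^{-\gamma/2}dW$ with Dirichlet conditions, where $\theta$ is measurable and lies between two positive constants. For $0\le\gamma<1/2$, the modes have a density with respect to Brownian motion, and are semimartingales, exactly when $\theta$ times each observed eigenfunction belongs to the Dirichlet Besov space $B^{1/2-\gamma}_{2,4}$. For $\gamma\ge1/2$ no regularity is needed.

Under white noise, a jump in $\theta$ just misses this threshold, and the failure carries information. For piecewise Lipschitz coefficients with smooth interior interfaces, in any dimension, one explicit matrix classifies the laws up to equivalence. On an interval, the first $N$ modes of one continuously observed trajectory determine up to $N-1$ jump locations without error, and $N-1$ cannot be increased. For step coefficients with at most $N-1$ jumps, sampling $M$ trajectories at $n$ equidistant times gives an optimal error of order $(M\log n)^{-1/2}$ as $n\to\infty$, with $M$, $N$ and the horizon fixed. We find the exact local minimax constant.

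## 1 Introduction

Stochastic partial differential equations (SPDEs) describe heat flow and transport under random forcing. In composite materials their coefficients change abruptly, and the positions of these changes are often the main unknown. Measurements have finite resolution, so identification must rely on finitely many projections of the solution.

We study the equation

$$
du(t,x)=\theta(x)\Delta u(t,x)\,dt+(-\Delta)^{-\gamma/2}\,dW(t,x),\qquad u(0)=0, \tag{1}
$$

observed through $N$ Fourier modes. Guo, Cialenco and Zhong (2024) propose a noise-aware framework for stochastic systems. It recovers the noise from quadratic variation and the drift from the Girsanov likelihood, and it converges at rate $M^{-1/2}$ for $M$ trajectories of a finite-dimensional system with a finitely parametrized drift. They apply it to a Galerkin approximation of the heat equation with drift $\theta(x)\Delta u$, including a case in which $\theta$ is a step function.

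That example raises two questions. For which coefficients do the true modes have a Girsanov likelihood? When they have none, how accurately can the coefficient be learned?

We answer the first question by a necessary and sufficient condition, valid for all measurable coefficients between positive constants (Theorem 1). We then treat piecewise Lipschitz coefficients. Under white noise, we identify everything that finitely many continuous paths determine exactly (Theorem 2). On an interval, this includes the jump locations when there are fewer jumps than modes (Theorem 3). For these parameters the error $M^{-1/2}$ improves to zero, already for $M=1$. A sharp lower bound shows that only a logarithmic gain survives sampling in time (Theorem 4).

Section 2 specifies the model. Section 3 presents the estimators and theorems, Section 4 gives examples, and Section 5 concludes. The proofs are in Appendix A.

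### 1.1 Related Works

Spectral inference for SPDEs usually obtains consistency by letting $N\to\infty$; see Huebner and Rozovskii (1995) and, for non-commuting operators, Lototsky and Rosovskii (1999). Local measurements use vanishing spatial resolution instead (Altmeyer and Reiß, 2021; Altmeyer, Tiepner and Wahl, 2024). For the operator $\theta\Delta$, Guo, Cialenco and Zhong (2026) analyze a quasi-likelihood for the true modes. They assume $\theta\in C^2$ and note that $H^2$ suffices for their mode equation. We keep the number of modes fixed and find the exact regularity at which the semimartingale property is lost.

The closest work on jumps concerns the divergence-form operator $\nabla\cdot\theta\nabla$. From local averages at resolution $\delta\to0$, Reiß, Strauch and Trottner (2023) locate a jump at rate $\delta$, and Tiepner and Trottner (2024) estimate interfaces. Both papers work with semimartingale observations. Our exact recovery at fixed resolution comes from the non-divergence form of (1), and we make no claim about their model.

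Cheridito (2001) proved that Brownian motion plus an independent fractional Brownian motion with Hurst index above $1/2$ is equivalent to Brownian motion, or is a semimartingale, exactly when the index exceeds $3/4$. We show that a spatial jump produces the covariance singularity of the critical index $3/4$, although the forcing is white in time. Our use of Stricker's theorem follows Cheridito. Local asymptotic normality for mixed fractional models at this index is studied by Cai, Shang, Xiao and Zhang (2026).

Two further ingredients are classical: spectral criteria for equivalence of Gaussian laws (Ibragimov and Rozanov, 1978; van Zanten, 2007), and recovery of atoms from a moment matrix (Karlin and Studden, 1966; Pisarenko, 1973).

## 2 Model Equation

Let $\mathcal D\subset\mathbb R^d$ be a bounded domain and $H=L^2(\mathcal D)$, with inner product $(\cdot,\cdot)$. Let $\Delta$ be the Dirichlet Laplacian, with real orthonormal eigenfunctions satisfying $-\Delta h_k=\lambda_kh_k$. The process $W$ is a cylindrical Brownian motion on $H$. Put $Q=(-\Delta)^{-\gamma/2}$ with $\gamma\ge0$, so that $\gamma=0$ is space-time white noise. The noise amplitude is known and normalized to one.

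Throughout, $\theta$ is measurable and lies between two positive constants. The operator $A=-\theta\Delta$ on $\operatorname{Dom}(\Delta)$ is self-adjoint for the equivalent inner product $(f,g)_\theta=(f/\theta,g)$, and its spectrum is bounded away from zero. The adjoint of $e^{-tA}$ in $H$ is $\theta^{-1}e^{-tA}\theta$.

Fix $T>0$ and a set $\Lambda$ of $N$ indices. Write $\mathbf h=(h_k)_{k\in\Lambda}$ and $h_a=\sum_{k\in\Lambda}a_kh_k$. The observed modes $U=(u_k)_{k\in\Lambda}$ of the mild solution are given by

$$
a^\top U(t)=\int_0^t\big(\Phi(t-r)a,\,dW_r\big),\qquad \Phi(t)a=Q\,\theta^{-1}e^{-tA}(\theta h_a). \tag{2}
$$

This formula is meaningful in every dimension. Let $\mathbb P_\theta$ be the law of $U$ on $C([0,T];\mathbb R^N)$. Let $\mathbb P_{\rm W}$ be the law of Brownian motion with covariance $\Sigma=\operatorname{diag}(\lambda_k^{-\gamma})_{k\in\Lambda}$. We write $\sim$ for equivalence of laws and $\perp$ for singularity.

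For $0<s\le1/2$, define

$$
\mathcal B^s=\Big\{g\in H:\ \sum_{j\in\mathbb Z}\Big(2^{js}\sum_{2^j\le\lambda_k<2^{j+1}}(g,h_k)^2\Big)^2<\infty\Big\}.
$$

This is the Besov space $B^s_{2,4}$ of the Dirichlet Laplacian. On a smooth domain it consists of the functions whose extension by zero lies in $B^s_{2,4}(\mathbb R^d)$ (Triebel, 1978, Section 4.3).

We call $\theta$ *piecewise Lipschitz* if it has a bounded weak gradient on $\mathcal D\setminus\Gamma$, where $\Gamma\subset\mathcal D$ is a smooth compact hypersurface without boundary. Its one-sided limits on $\Gamma$ are $\theta_\pm$. For $d=1$, the set $\Gamma$ is finite and surface measure is counting measure.

## 3 Learning Framework

### 3.1 Existence of the Likelihood

**Theorem 1.** If $\gamma\ge1/2$, then $\mathbb P_\theta\sim\mathbb P_{\rm W}$. If $0\le\gamma<1/2$, the following are equivalent:

1. $\mathbb P_\theta\sim\mathbb P_{\rm W}$;
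2. $U$ is a semimartingale in its own filtration;
3. $\theta h_k\in\mathcal B^{1/2-\gamma}$ for every $k\in\Lambda$.

When these conditions fail, $\mathbb P_\theta\perp\mathbb P_{\rm W}$.

By Girsanov's theorem, the corresponding modes of any finite Galerkin system have a law equivalent to $\mathbb P_{\rm W}$. When condition 3 fails, they are therefore at total variation distance one from the true modes, however large the Galerkin dimension is.

### 3.2 Estimation of the Jump Matrix

For piecewise Lipschitz $\theta$, define the $N\times N$ *jump matrix*

$$
J_\theta=\int_\Gamma\kappa(\theta_+,\theta_-)\,\mathbf h\mathbf h^\top dS,\qquad
\kappa(\alpha,\beta)=\frac{(\sqrt\alpha-\sqrt\beta)^2}{\sqrt2}\Big(\frac1{\sqrt\alpha}+\frac1{\sqrt\beta}\Big).
$$

Suppose that $M$ independent trajectories are sampled at $t_l=lT/n$, with increments $X_l^m=U^m(t_l)-U^m(t_{l-1})$. Quadratic variation uses products of simultaneous increments. Our estimator uses all the other products:

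$$
\hat J_n=\frac{\sqrt{\pi/2}}{MT\log n}\sum_{m=1}^M\sum_{l\ne j}\frac{X_l^m(X_j^m)^\top}{|t_l-t_j|^{1/2}}.
$$

In the limit theorems below, $M$, $N$ and $T$ are fixed.

**Theorem 2.** Let $\theta$ and $\vartheta$ be piecewise Lipschitz, possibly with different interfaces.

(a) If $\gamma>0$, then $\mathbb P_\theta\sim\mathbb P_\vartheta\sim\mathbb P_{\rm W}$.

(b) If $\gamma=0$, then $\mathbb P_\theta\sim\mathbb P_\vartheta$ when $J_\theta=J_\vartheta$, and $\mathbb P_\theta\perp\mathbb P_\vartheta$ otherwise. Also, $\mathbb P_\theta\sim\mathbb P_{\rm W}$ if and only if $J_\theta=0$.

(c) If $\gamma=0$, then for every real symmetric matrix $K$,

$$
\sqrt{\log n}\,\operatorname{tr}\big(K(\hat J_n-J_\theta)\big)\xrightarrow{D}\mathcal N\Big(0,\frac{2\pi}{MT}\|K\|_F^2\Big).
$$

Moreover, $\hat J_n\to J_\theta$ almost surely along $n=2^{j^2}$.

Under white noise, one path on an arbitrarily short interval thus reveals $J_\theta$. By part (b), any feature of a piecewise Lipschitz coefficient that finitely many paths reveal almost surely is a function of $J_\theta$.

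### 3.3 Recovery of the Jumps

In this subsection and the next, $\gamma=0$, $\mathcal D=(0,2\pi)$, $h_k(x)=\pi^{-1/2}\sin(kx/2)$ and $\Lambda=\{1,\dots,N\}$. If $\theta$ jumps at $\tau_1<\dots<\tau_p$, with strengths $\kappa_j=\kappa(\theta(\tau_j+),\theta(\tau_j-))>0$, then

$$
J_\theta=J(\eta):=\sum_{j=1}^p\kappa_j\,\mathbf h(\tau_j)\mathbf h(\tau_j)^\top,\qquad \eta=(\tau_1,\dots,\tau_p,\kappa_1,\dots,\kappa_p).
$$

**Theorem 3.** Let $\theta$ be piecewise Lipschitz with $p$ jumps.

(a) If $p\le N-1$, one continuously observed trajectory of $U$ determines $p$ and $\eta$ almost surely. No knowledge of $\theta$ between the jumps is needed.

(b) If $p\ge N$, there is a step function $\vartheta$ with $p$ jumps and a different jump set such that $\mathbb P_\vartheta\sim\mathbb P_\theta$. No estimator of the jump set from finitely many trajectories is almost surely correct for both coefficients.

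### 3.4 Lower Bound and Convergence Theorem

Let $\theta$ be a step function with $1\le p\le N-1$ jumps and parameter $\eta$. With the leftmost level held fixed, each $\eta'$ near $\eta$ determines a nearby step function (Appendix A.6). Let $\hat\eta_n$ minimize $\|\hat J_n-J(\eta')\|_F$ over a compact set of admissible parameters with $\eta$ in its interior. Define

$$
\mathcal I_{ij}=\frac{MT}{2\pi}\operatorname{tr}\big(\partial_iJ(\eta)\,\partial_jJ(\eta)\big).
$$

**Theorem 4.** The matrix $\mathcal I$ is invertible. For each coordinate $i$ and every sequence of estimators $\tilde\eta_n$ based on the sampled modes,

$$
\lim_{c\to\infty}\liminf_{n\to\infty}\ \sup_{|\eta'-\eta|\le c/\sqrt{\log n}}(\log n)\,\mathbb E_{\eta'}(\tilde\eta_{n,i}-\eta_i')^2\ \ge\ (\mathcal I^{-1})_{ii}.
$$

Equality holds for $\hat\eta_n$, and $\sqrt{\log n}\,(\hat\eta_n-\eta)\xrightarrow{D}\mathcal N(0,\mathcal I^{-1})$.

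## 4 Examples

### 4.1 Example: A Single Step

The discontinuous coefficient of Guo, Cialenco and Zhong (2024) equals $0.10$ on $(0,\pi)$ and $0.05$ on $(\pi,2\pi)$. Take white noise. For the single mode $k$, the jump matrix is $\kappa\sin^2(k\pi/2)/\pi$, with $\kappa\approx0.046$. By Theorems 1 and 2, every even mode is a semimartingale and no odd mode is one.

If the location $\tau$ of a single jump is unknown, two modes give it exactly:

$$
\cos(\tau/2)=\frac{(J_\theta)_{12}}{2(J_\theta)_{11}}.
$$

For sampled data and $N\ge2$, remove from $\partial_\tau J$ its component along $\partial_\kappa J=\mathbf h\mathbf h^\top$. This gives the optimal constant

$$
(\mathcal I^{-1})_{\tau\tau}=\frac{\pi}{MT\kappa^2\big(|\mathbf h|^2|\mathbf h'|^2-(\mathbf h^\top\mathbf h')^2\big)(\tau)}.
$$

As $N\to\infty$, this constant is asymptotic to $48\pi^3/(MT\kappa^2N^4)$. With few modes it can be large. For the step above, with $N=2$, $M=1$, $T=10$ and $n=10^4$, the nominal standard deviation exceeds the length of the interval.

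### 4.2 Example: Continuous Coefficients

Let $s=1/2-\gamma>0$. On a smooth domain, every Hölder coefficient of exponent $\alpha\in(s,1)$ satisfies condition 3 of Theorem 1. Indeed, the zero extension of $\theta h_k$ lies in $B^\alpha_{2,\infty}\subset B^s_{2,4}$.

The exponent is sharp. On $(0,2\pi)$, take

$$
\theta(x)=c_0+\sum_{j\ge1}2^{-js}\cos(2^jx)
$$

with $c_0$ large. This function is Hölder of exponent $s$. The coefficient of $\theta h_1$ at $k=2^{j+1}+1$ is $2^{-js}/2$, and $\lambda_k\asymp4^j$. Infinitely many terms in the definition of $\mathcal B^s$ are therefore bounded below, so $u_1$ is not a semimartingale.

### 4.3 Example: Interfaces in Higher Dimensions

Let $\gamma=0$, and suppose that $\theta_+\ne\theta_-$ everywhere on $\Gamma$. Then $a\in\ker J_\theta$ exactly when $h_a$ vanishes on $\Gamma$. If $\Gamma$ is the zero set in $\mathcal D$ of some $h_a$, one trajectory recovers it as

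$$
\Gamma=\{x\in\mathcal D:\ h_a(x)=0\text{ for all }a\in\ker J_\theta\}.
$$

On $(0,2\pi)^d$, with modes indexed by $\{1,\dots,L\}^d$, this covers every smooth closed interface of the form $\{P(\cos(x_1/2),\dots,\cos(x_d/2))=0\}$, where the polynomial $P$ has degree below $L$ in each variable.

## 5 Conclusion

For equation (1), the true Fourier modes have a Girsanov likelihood precisely in the range given by Theorem 1. Under white noise, jumps seen by the observed eigenfunctions lie outside that range. On an interval, $N$ modes then locate up to $N-1$ jumps exactly, while time sampling imposes a sharp logarithmic error.

These results do not rule out using the Galerkin loss as a quasi-likelihood. We have not treated observation noise, or limits in which $N$ or $M$ grows with $n$.

## Appendix A. Proofs of the Theorems

Implicit constants may depend on the model, but not on the frequency $\omega$ or on $n$. Hilbert spaces are complexified when needed. HS stands for Hilbert–Schmidt, and $\langle\cdot,\cdot\rangle$ is the inner product of $\mathcal L=L^2([0,T];\mathbb R^N)$.

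### A.1 Preliminaries

We use three known results.

**Theorem A** (Feldman–Hájek; Bogachev, 1998). Consider two centered Gaussian path laws starting at zero. Suppose that $\int f^\top dU$ has variance $\langle C_1f,f\rangle$ and $\langle C_2f,f\rangle$, respectively, for all step functions $f$, where $C_1,C_2$ are bounded and boundedly invertible on $\mathcal L$. The laws are equivalent if $C_1-C_2$ is HS, and singular otherwise.

**Theorem B** (Stricker, 1977, 1983). A semimartingale remains one in any smaller filtration to which it is adapted. A real Gaussian process $Y$ that is a semimartingale in its own filtration on $[0,T]$ satisfies

$$
\sup_{\text{partitions}}\sum_l\mathbb E\big|\mathbb E[Y_{t_l}-Y_{t_{l-1}}\mid\mathcal F^Y_{t_{l-1}}]\big|<\infty.
$$

**Theorem C** (Hájek–Le Cam; van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that, for every $y$, the log-likelihood ratio of $\eta+y/a_n$ to $\eta$ is $y^\top S_n-\frac12y^\top\mathcal Iy+o_P(1)$, where $S_n\xrightarrow{D}\mathcal N(0,\mathcal I)$ and $\mathcal I$ is invertible. Then the inequality in Theorem 4 holds, with $a_n$ in place of $\sqrt{\log n}$.

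Write $\hat f(\omega)=\int e^{i\omega t}f(t)\,dt$. For a matrix function $\rho$ that is integrable on $(-1,1)$ and bounded elsewhere, define an operator on $\mathcal L$ by

$$
\langle\mathcal T[\rho]f,g\rangle=\frac1{2\pi}\int_{\mathbb R}\hat g(\omega)^*\rho(\omega)\hat f(\omega)\,d\omega.
$$

**Lemma 1.** We have $\|\mathcal T[\rho]\|_{HS}\lesssim\|\rho\|_{L^1(-1,1)}+\|\rho\|_{L^2(|\omega|>1)}$. Conversely, if $\rho$ is bounded and $C^1$, $\rho'\in L^2$, and $\mathcal T[\rho]$ is HS, then $\rho\in L^2$.

*Proof.* The kernel of $\mathcal T[\rho]$ is the inverse Fourier transform of $\rho$ at $t-t'$. The $L^1$ part of $\rho$ has a bounded transform, and Plancherel's theorem handles the $L^2$ part.

For the converse, work entrywise. Take $\chi\in C_c^\infty(0,T)$ of norm one, and put $\chi_\omega(t)=e^{-i\omega t}\chi(t)$. If $k$ is the square-integrable kernel of $\mathcal T[\rho]$, then

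$$
\int\|\mathcal T[\rho]\chi_\omega\|^2d\omega=2\pi\iint|k(t,t')\chi(t')|^2dt\,dt'<\infty.
$$

Hence $\langle\mathcal T[\rho]\chi_\omega,\chi_\omega\rangle=\int\rho(\omega+y)q(y)\,dy$ is square integrable in $\omega$, where $q=|\hat\chi|^2/2\pi$ is a probability density. Its difference from $\rho$ has $L^2$ norm at most $\|\rho'\|_2\int|y|q(y)\,dy<\infty$. ∎

### A.2 Covariance of the Modes

For $a\in\mathbb C^N$, put $v_a=(A+i\omega)^{-1}(\theta h_a)$. Then

$$
\frac{i\omega}{\theta}v_a-\Delta v_a=h_a,\qquad b_a:=-\Delta v_a=h_a-\frac{i\omega}\theta v_a. \tag{3}
$$

Define $\Psi(\omega)a=Q(h_a-b_a)$ and $F_\theta=\Psi^*\Psi$. Define the Hermitian matrix $B_\theta(\omega)$ by $a^*B_\theta a=\|Qb_a\|^2$.

The spectral theorem for $A$ shows that $\Psi$ is bounded and that $\|\Psi'(\omega)\|\lesssim(1+|\omega|)^{-1}$. Thus $F_\theta'\in L^2$. It also gives $\|v_a\|\lesssim|a|/(1+|\omega|)$ and, by dominated convergence, $b_a\to0$ as $|\omega|\to\infty$.

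In the expansion of $\|Q(h_a-b_a)\|^2$, the cross term involves $(b_a,Q^2h_a)=(v_a,-\Delta Q^2h_a)$. Consequently,

$$
F_\theta(\omega)=\Sigma+B_\theta(\omega)+O\big((1+|\omega|)^{-1}\big). \tag{4}
$$

**Lemma 2.** For step functions $f$, the variance of $\int f^\top dU$ is $\langle C_\theta f,f\rangle$, where

$$
C_\theta=\mathcal T[F_\theta]-R_\theta^*R_\theta.
$$

The HS norm of $R_\theta$ is bounded uniformly over coefficients with common upper and lower bounds. Moreover, $C_\theta-\Sigma$ is compact and $C_\theta$ is boundedly invertible.

*Proof.* For $f=a1_{(0,t]}$, set

$$
\psi_f(r)=\Phi(t-r)a\,1_{r<t}-\Phi(-r)a\,1_{r<0}.
$$

Direct integration gives $\hat\psi_f=\Psi\hat f$. Thus $f\mapsto\psi_f$ extends to a bounded linear map from $\mathcal L$ to $L^2(\mathbb R;H)$. By (2), the variance equals $\int_0^T\|\psi_f\|^2dr$. In particular, $U$ has a continuous version.

Plancherel's theorem gives the formula for $C_\theta$, with

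$$
(R_\theta f)(r)=\psi_f(-r)=\int_0^T\Phi'(t+r)f(t)\,dt,\qquad r>0.
$$

Furthermore,

$$
\|R_\theta\|_{HS}^2\lesssim\sum_{k\in\Lambda}\int_0^\infty t\,\|Ae^{-tA}\theta h_k\|_\theta^2\,dt=\frac14\sum_{k\in\Lambda}\|\theta h_k\|_\theta^2.
$$

Since $F_\theta-\Sigma$ vanishes at infinity, $\mathcal T[F_\theta-\Sigma]$ is a norm limit of HS operators. So $C_\theta-\Sigma$ is compact, and invertibility will follow from injectivity.

Write $\psi_f=Q\phi_f$, where $\phi_f$ is the same construction with $\gamma=0$. For almost every $r\in(0,T)$,

$$
f_k(r)=(\phi_f(r),h_k)+\lambda_k\int_r^T(\phi_f(r'),\theta h_k)\,dr'.
$$

For $f=a1_{(0,t]}$, this follows by differentiating $(e^{-(t-r)A}\theta h_a,h_k)_\theta$ in $r$ and using $Ah_k=\lambda_k\theta h_k$. It extends to $\mathcal L$ by linearity and continuity. If $C_\theta f=0$, then $\psi_f=0$ on $(0,T)$. Since $Q$ is injective, $\phi_f=0$ there, and so $f=0$. ∎

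Theorem A, Lemmas 1 and 2, and (4) now give

$$
\mathbb P_\theta\sim\mathbb P_\vartheta\iff B_\theta-B_\vartheta\in L^2(\mathbb R),\qquad
\mathbb P_\theta\sim\mathbb P_{\rm W}\iff B_\theta\in L^2(\mathbb R). \tag{5}
$$

In each case the alternative is singularity.

### A.3 Proof of Theorem 1

**The Besov condition.** Since $B_\theta$ is positive semidefinite, it lies in $L^2$ exactly when its diagonal entries do. Fix $k\in\Lambda$. Let $\mu$ be the spectral measure of $g=\theta h_k$ for $A$, and let $v=(A+i\omega)^{-1}g$.

The norms $\|v\|$ and $\|v\|_\theta$ are equivalent, as are $\|\Delta v\|$ and $\|Av\|_\theta$. For $0\le\gamma\le1/2$, complex interpolation therefore gives

$$
(B_\theta)_{kk}=\|(-\Delta)^{1-\gamma/2}v\|^2\asymp\|A^{1-\gamma/2}v\|_\theta^2=\int\frac{\lambda^{2-\gamma}}{\lambda^2+\omega^2}\,\mu(d\lambda).
$$

Squaring and integrating in $\omega$, with $s=1/2-\gamma$, yields

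$$
\int(B_\theta)_{kk}^2\,d\omega\asymp\iint(\lambda\nu)^s\frac{\sqrt{\lambda\nu}}{\lambda+\nu}\,\mu(d\lambda)\mu(d\nu). \tag{6}
$$

This is finite for $\gamma=1/2$. For larger $\gamma$, the entry $(B_\theta)_{kk}$ is at most a constant times its value at $\gamma=1/2$. This proves the first assertion.

Let $s>0$ and $z_j=2^{js}\mu([2^j,2^{j+1}))$. The right side of (6) is comparable to $\sum_{j,l}2^{-|j-l|/2}z_jz_l$, and hence to $\sum_jz_j^2$. To pass from $A$ to $-\Delta$, consider

$$
\mathcal K(t)=\inf_{w\in\operatorname{Dom}(\Delta)}\big\{\|g-w\|_\theta^2+t^2\|Aw\|_\theta^2\big\}=\int\frac{t^2\lambda^2}{1+t^2\lambda^2}\,\mu(d\lambda).
$$

Since $0<s<1$, Fubini's theorem gives

$$
\int_0^\infty\mathcal K(t)^2\frac{dt}{t^{1+2s}}\asymp\iint\min(\lambda,\nu)^{2s}\,d\mu\,d\mu\asymp\sum_{j,l}2^{-s|j-l|}z_jz_l\asymp\sum_jz_j^2. \tag{7}
$$

Keep $g$ fixed and replace $(A,\|\cdot\|_\theta)$ by $(-\Delta,\|\cdot\|)$. This changes $\mathcal K$ only by bounded factors, and (7) applies to that pair as well. Hence (6) is finite exactly when $g\in\mathcal B^s$. By (5), conditions 1 and 3 are equivalent, and their failure implies singularity.

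**The semimartingale property.** Condition 1 implies condition 2 by Girsanov's theorem. Assume condition 2. By Theorem B, each $u_k$ is a semimartingale in its own filtration. Since condition 3 is coordinatewise, we may take $\Lambda=\{k\}$.

Let $n$ be a power of two. Put $\delta=T/n$, $e_l=\delta^{-1/2}1_{(t_{l-1},t_l]}$ and $\xi_l=\int e_l\,du_k$. Translation invariance allows us to write

$$
c_n(l-j)=\langle\mathcal T[F_\theta-\Sigma]e_l,e_j\rangle,
$$

where $c_n$ is real and even. By Lemma 2, for $j\ne l$,

$$
\operatorname{Cov}(\xi_l,\xi_j)=c_n(l-j)-d_{lj},\qquad\sum_{l,j}d_{lj}^2\lesssim1.
$$

The covariance matrix of $(\xi_j)$ has norm at most $\|C_\theta\|$. Gaussian regression therefore gives

$$
\mathbb E\big|\mathbb E[\xi_l\mid\xi_1,\dots,\xi_{l-1}]\big|\gtrsim\Big(\sum_{j<l}\operatorname{Cov}(\xi_l,\xi_j)^2\Big)^{1/2}.
$$

Multiply by $\sqrt\delta$ and sum over $l$. The left side stays bounded by Theorem B and Jensen's inequality. The contribution of the $d_{lj}$ is $O(\sqrt{\delta n})=O(1)$ by Cauchy–Schwarz. Keeping only $l>n/2$, we obtain

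$$
n\sum_{j=1}^{n/2}c_n(j)^2\lesssim1. \tag{8}
$$

Splitting an interval in half shows that $c_n(0)=c_{2n}(0)+c_{2n}(1)$. Also $c_n(0)\to0$, because $\mathcal T[F_\theta-\Sigma]$ is compact and $e_1\to0$ weakly. Thus (8) gives

$$
|c_n(0)|\le\sum_{j\ge1}|c_{2^jn}(1)|\lesssim n^{-1/2}.
$$

The matrices $(c_n(l-j))_{l,j\le n/2}$ consequently have bounded Frobenius norms. Letting $n\to\infty$ shows that the compression of $\mathcal T[F_\theta-\Sigma]$ to $L^2(0,T/2)$ is HS. Lemma 1, with horizon $T/2$, gives $F_\theta-\Sigma\in L^2$. Now (4) and (5) give condition 1 for this mode, and hence condition 3. ∎

### A.4 Proof of Theorem 2

The main step is to compute the layer that the solution of (3) develops around the interface.

**Lemma 3.** If $\gamma=0$ and $\theta$ is piecewise Lipschitz, then

$$
B_\theta(\omega)=|\omega|^{-1/2}J_\theta+O(|\omega|^{-3/4}),\qquad|\omega|\ge1.
$$

For step functions on an interval, the bound is uniform under small changes of the levels and jump locations.

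*Proof.* By conjugation, we may assume $\omega\ge1$. Fix $a\in\mathbb C^N$ with $|a|=1$. By (3), the function $z=i\omega v_a=\theta(h_a-b_a)$ satisfies

$$
\mathfrak a(z,\varphi):=i\omega(z/\theta,\varphi)+(\nabla z,\nabla\varphi)=i\omega(h_a,\varphi),\qquad\varphi\in H_0^1.
$$

Put $\|\varphi\|_\omega=\sqrt\omega\|\varphi\|+\|\nabla\varphi\|$. Taking real and imaginary parts shows that $|\mathfrak a(\varphi,\varphi)|\gtrsim\|\varphi\|_\omega^2$.

Near $\Gamma$, use coordinates $x=y+r\mathbf n(y)$, where $y\in\Gamma$ and $\mathbf n$ is the unit normal. For $\pm r>0$, define

$$
w_0(y,r)=\pm\sqrt{\theta_\pm}\big(\sqrt{\theta_+}-\sqrt{\theta_-}\big)h_a(y)\,e^{-\zeta_\pm|r|},\qquad
\zeta_\pm=(1+i)\sqrt{\frac{\omega}{2\theta_\pm}},
$$

where $\theta_\pm=\theta_\pm(y)$. This function has three properties:

- On each side of $\Gamma$, $\partial_r^2w_0=(i\omega/\theta_\pm)w_0$.
- The two one-sided values of $\partial_rw_0$ at $r=0$ agree.
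- The jump of $w_0$ is $(\theta_+-\theta_-)h_a$.

Let $w=\chi(r)w_0$, where $\chi$ is a smooth cutoff supported in the tubular neighborhood and equal to one near zero. By the third property, $\theta h_a-w\in H_0^1$. Hence $e=z-(\theta h_a-w)=w-\theta b_a$ lies in $H_0^1$, and

$$
\mathfrak a(e,\varphi)=i\omega(w/\theta,\varphi)+(\nabla w,\nabla\varphi)-(\nabla(\theta h_a),\nabla\varphi), \tag{9}
$$

with gradients taken on $\mathcal D\setminus\Gamma$. The last term is $O(\|\varphi\|_\omega)$.

In the first two terms, replace $\theta$ by $\theta_\pm$ and $dx$ by $dr\,dS$. Both changes have relative size $O(|r|)$. Then drop the tangential gradient of $w$, and move $\chi$ from $w_0$ to $\varphi$. The functions $\theta_\pm$ and $h_a$ are Lipschitz on $\Gamma$, so the total error is at most a constant times

$$
\int(1+\sqrt\omega|r|)\,e^{-c\sqrt\omega|r|}\big(\sqrt\omega|\varphi|+|\nabla\varphi|\big)\,dx\lesssim\|\varphi\|_\omega,
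$$

where the integral is over the tubular neighborhood and $c>0$. What remains is

$$
\int_\Gamma\int\Big(\frac{i\omega}{\theta_\pm}w_0\,\chi\bar\varphi+\partial_rw_0\,\partial_r(\chi\bar\varphi)\Big)dr\,dS.
$$

This vanishes by integration by parts and the first two properties. Taking $\varphi=e$ in (9) gives $\|e\|_\omega\lesssim1$. Therefore

$$
\|b_a-w/\theta\|\lesssim\omega^{-1/2}.
$$

Integrating the exponentials gives

$$
\|w/\theta\|^2=\int_\Gamma\sum_\pm\frac{(\sqrt{\theta_+}-\sqrt{\theta_-})^2|h_a|^2}{2\theta_\pm\operatorname{Re}\zeta_\pm}\,dS+O(\omega^{-1})=\omega^{-1/2}a^*J_\theta a+O(\omega^{-1}).
$$

The last two displays prove the expansion. For step functions, the constants depend on $\theta$ only through its bounds and the distances of its jumps from each other and from the boundary. ∎

**Parts (a) and (b).** Part (b) follows from (5), because $|\omega|^{-3/4}$ is square integrable at infinity and $|\omega|^{-1/2}$ is not.

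For (a), note that $\mathcal K(1/\omega)=\|A(A+i\omega)^{-1}\theta h_k\|_\theta^2$. Lemma 3 thus gives $\mathcal K(t)\lesssim\min(1,t^{1/2})$. By (7), $\theta h_k\in\mathcal B^s$ for every $0<s<1/2$, and Theorem 1 applies.

**Part (c).** By independence, it suffices to treat $M=1$. The scalar operator $G=\mathcal T[|\omega|^{-1/2}]$ has kernel $(2\pi|t-t'|)^{-1/2}$. Lemmas 1–3 and (4) give

$$
C_\theta=I+G\otimes J_\theta+E_\theta,\qquad
E_\theta=\mathcal T\big[F_\theta-I-|\omega|^{-1/2}J_\theta\big]-R_\theta^*R_\theta, \tag{10}
$$

where $E_\theta$ is HS.

Define $\delta$ and $e_l$ as in A.3, now for arbitrary $n$. Let $\Pi_n$ be the projection onto the step functions of this grid. Let $G_n$ have entries $\sqrt{\delta/(2\pi|l-j|)}$ for $l\ne j$ in the basis $(e_l)$, and zero diagonal. By the mean value theorem away from the diagonal, and direct integration near it,

$$
\langle Ge_l,e_j\rangle=(G_n)_{lj}+O\big(\sqrt\delta\,(1+|l-j|)^{-3/2}\big).
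$$

Summation gives

$$
\begin{aligned}
\|G_n\|_{HS}^2&=\tfrac T\pi\log n+O(1),&\operatorname{tr}(G_nG)&=\tfrac T\pi\log n+O(1),\\
\|\Pi_nG\Pi_n-G_n\|_{HS}&=O(1),&\|G_n\|_{\rm op}&=O(1).
\end{aligned} \tag{11}
$$

The last bound follows from the row sums.

Set $Z_n=(G_n\otimes K)/\sqrt{\log n}$. Then $\operatorname{tr}Z_n=0$, $\|Z_n\|_{\rm op}\to0$ and $\|Z_n\|_{HS}^2\to(T/\pi)\|K\|_F^2$. Approximating $E_\theta$ in HS norm and $C_\theta-I$ in operator norm by finite-rank operators shows that

$$
\operatorname{tr}(E_\theta Z_n)\to0,\qquad\|(C_\theta-I)Z_n\|_{HS}\to0. \tag{12}
$$

The vector $\xi=(X_l/\sqrt\delta)_l$ has covariance $C_n=\Pi_nC_\theta\Pi_n$ on the range of $\Pi_n$. By Lemma 2, its spectrum lies in a fixed compact subset of $(0,\infty)$. Hence $C_n^{\pm1/2}-I$ is a uniformly bounded operator times $C_n-I$, and (12) gives

$$
\|C_n^{\pm1/2}Z_nC_n^{\pm1/2}-Z_n\|_{HS}\to0. \tag{13}
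$$

By definition, $\sqrt{\log n}\operatorname{tr}(K\hat J_n)=(\pi/T)\langle Z_n\xi,\xi\rangle$. By (10)–(12), its mean is $\sqrt{\log n}\operatorname{tr}(KJ_\theta)+o(1)$. Write $\xi=C_n^{1/2}\varepsilon$, with $\varepsilon$ standard normal. Then (13) gives

$$
\sqrt{\log n}\operatorname{tr}\big(K(\hat J_n-J_\theta)\big)=\frac\pi T\langle Z_n\varepsilon,\varepsilon\rangle+o_{L^2}(1). \tag{14}
$$

Diagonalizing $Z_n$ and applying Lyapunov's theorem yields

$$
\langle Z_n\varepsilon,\varepsilon\rangle\xrightarrow{D}\mathcal N\Big(0,\frac{2T}\pi\|K\|_F^2\Big). \tag{15}
$$

This proves the limit law. Equation (14) also gives $\mathbb E\|\hat J_n-J_\theta\|_F^2\lesssim1/\log n$. This is summable along $n=2^{j^2}$, which proves almost sure convergence. ∎

### A.5 Proof of Theorem 3

The functions $h_a$ are exactly the products $h_1(x)P(\cos(x/2))$ with $P$ a polynomial of degree at most $N-1$. On $(0,2\pi)$, the function $h_1$ is positive and $x\mapsto\cos(x/2)$ is injective. Put $x_j=\cos(\tau_j/2)$ and $w_j=\kappa_jh_1(\tau_j)^2$.

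(a) By Theorem 2(c), the path determines $J_\theta$. Its kernel consists of those $a$ for which $h_a$ vanishes at every jump. It contains the vector corresponding to $P(x)=\prod_{j\le p}(x-x_j)$. So the jumps are exactly the common zeros in $\mathcal D$ of the functions $h_a$ with $a\in\ker J_\theta$. By interpolation, choose $h_a$ equal to one at $\tau_j$ and zero at the other jumps. Then $\kappa_j=a^\top J_\theta a$.

(b) The matrix $J_\theta$ and the moments $\sum_jw_jx_j^r$, $0\le r\le2N-2$, determine each other linearly. For $q$ distinct nodes with positive weights, the map

$$
(w_j,x_j)_{j\le q}\longmapsto\Big(\sum_{j\le q}w_jx_j^r\Big)_{r=0}^{2q-1} \tag{16}
$$

has an invertible derivative. Indeed, a vector orthogonal to the range of the derivative defines a polynomial of degree at most $2q-1$ with $q$ double roots, so it is zero.

Apply the inverse function theorem to the first $N$ nodes and weights, keeping any others fixed. We can change the moment of order $2N-1$ slightly while preserving all lower moments. Some node must move, since for fixed nodes the first $N$ moments determine the weights. This gives a different jump set, with positive strengths and the same matrix.

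These strengths are realized by a step function. Choose its levels from left to right, using that $\beta\mapsto\kappa(\alpha,\beta)$ maps $(\alpha,\infty)$ onto $(0,\infty)$. Theorem 2(b) gives equivalence of the two laws, and hence of their finite products. ∎

### A.6 Proof of Theorem 4

**The parametrization.** For distinct $\alpha,\beta>0$,

$$
\partial_\beta\log\kappa(\alpha^2,\beta^2)=\frac{\alpha^2+\alpha\beta+2\beta^2}{\beta(\beta-\alpha)(\alpha+\beta)}\ne0.
$$

With the leftmost level fixed, the other levels are therefore locally smooth functions of the strengths.

The change of variables $(\tau_j,\kappa_j)\mapsto(x_j,w_j)$ is a diffeomorphism. By (16) with $q=p\le N-1$, the derivative $\dot J$ of $\eta\mapsto J(\eta)$ is injective. So $\mathcal I=\frac{MT}{2\pi}\dot J^*\dot J$ is invertible.

**Continuity of the remainder.** Let $\eta'\to\eta$, and mark the corresponding objects by primes in this paragraph. By (3),

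$$
(i\omega/\theta'-\Delta)(v_a'-v_a)=i\omega(1/\theta-1/\theta')v_a.
$$

For $|a|=1$, we have $\|v_a\|_\infty\lesssim\|\Delta v_a\|\lesssim1$, since $d=1$. The operators $\Delta(i\omega/\theta'-\Delta)^{-1}$ are uniformly bounded. Hence

$$
\|b_a'-b_a\|\lesssim|\omega|\,\|\theta'-\theta\|_{L^2}.
$$

For $|\omega|\ge1$, Lemma 3 also bounds this difference by a constant times $|\omega|^{-1/4}$. It therefore tends to zero uniformly in $\omega$.

It follows that $R_{\theta'}\to R_\theta$ in operator norm. Their HS norms are bounded, so $R_{\theta'}^*R_{\theta'}\to R_\theta^*R_\theta$ in HS norm. The symbols in (10) converge pointwise for $\omega\ne0$. They are uniformly $O(|\omega|^{-1/2})$ near zero and $O(|\omega|^{-3/4})$ at infinity. Lemma 1 and dominated convergence give

$$
\|E_{\theta'}-E_\theta\|_{HS}\to0. \tag{17}
$$

**The lower bound.** Take $\eta_n=\eta+y/\sqrt{\log n}$, and define $Z_n$ with $K=\dot Jy$. Let $\tilde C_n$ be the covariance of the normalized increments of one trajectory under $\eta_n$. By (10), (11) and (17), $\|\tilde C_n-C_n-Z_n\|_{HS}\to0$. By (13), the matrix

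$$
D_n=C_n^{-1/2}(\tilde C_n-C_n)C_n^{-1/2}
$$

also satisfies $\|D_n-Z_n\|_{HS}\to0$. In particular, $\|D_n\|_{\rm op}\to0$.

Under $\eta$, the log-likelihood ratio is

$$
-\tfrac12\log\det(I+D_n)+\tfrac12\langle D_n(I+D_n)^{-1}\varepsilon,\varepsilon\rangle.
$$

Its mean is $-\frac14\|D_n\|_{HS}^2+o(1)$, which tends to $-\frac T{4\pi}\|\dot Jy\|_F^2$. Its centered part is $\frac12\langle Z_n\varepsilon,\varepsilon\rangle+o_{L^2}(1)$, and the leading term is linear in $y$. Summing over the $M$ trajectories and using (15) verifies the hypothesis of Theorem C with information $\mathcal I$.

**Attainment.** Let $\eta_n\to\eta$ be any sequence. By (17), the proof of (14) remains valid under $\eta_n$, with centering $J(\eta_n)$.

By A.5, the map $J$ is an injective immersion, so it is bi-Lipschitz on the compact parameter set. The minimizing property of $\hat\eta_n$ then gives

$$
|\hat\eta_n-\eta_n|\lesssim\|\hat J_n-J(\eta_n)\|_F. \tag{18}
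$$

Thus $\hat\eta_n$ is an interior point with probability tending to one. Its first-order condition yields

$$
\hat\eta_n-\eta_n=(\dot J^*\dot J)^{-1}\dot J^*\big(\hat J_n-J(\eta_n)\big)+o_P\big((\log n)^{-1/2}\big).
$$

Hence $\sqrt{\log n}\,(\hat\eta_n-\eta_n)\xrightarrow{D}\mathcal N(0,\mathcal I^{-1})$.

The $L^4$ norm of a Gaussian polynomial of degree two is at most a constant times its $L^2$ norm. By (14) and (18), the normalized squared errors are therefore uniformly integrable, and their means converge. This holds along every sequence $\eta_n\to\eta$, so the local maximal risk of $\hat\eta_{n,i}$ converges to $(\mathcal I^{-1})_{ii}$. ∎
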